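# Self-Scaling Points of Barrier Functions: Decomposition and Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The identity that defines a self-scaled barrier functional is required to hold at every scaling point. We ask at which scaling points it can hold for an arbitrary logarithmically homogeneous self-concordant barrier on a regular cone of dimension $n$. We first decompose the set of these points into totally geodesic symmetric spaces and determine, up to rescaling of their factors, which spaces occur. We then show that $n$ nearby points, placed in orthogonal position for the local metric, already force the cone to be symmetric. The barrier is then self-scaled up to a periodic term, which is constant if the cone is irreducible. The same conclusions hold if every Dikin ellipsoid of radius $1/20$ contains a point of the set, whatever the dimension and the barrier parameter. Finally, a cone carries a barrier that satisfies the identity along a hypersurface if and only if it is symmetric or a two-sided power cone over a symmetric cone.

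**Key words.** self-concordant barriers, self-scaled barriers, symmetric cones, self-dual cones, power cones, Euclidean Jordan algebras.

**AMS subject classification.** Primary: 90C25, 52A41. Secondary: 53C35, 17C50, 22E40.

## 1 Introduction

Let $K$ be a regular cone (closed, convex, pointed and with non-empty interior $K^\circ$) in an $n$-dimensional real vector space $E$, and let $K^\sharp\subset E^\sharp$ be its dual. Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier functional for $K$, with dual barrier
$$F_\sharp(s)=\max\{-\langle x;s\rangle-F(x):x\in K^\circ\}.$$
The primal-dual methods of Nesterov and Todd [19] rest on the condition
$$F''(w)x\in K^{\sharp\circ}\quad\text{and}\quad F_\sharp\big(F''(w)x\big)=F(x)-2F(w)-\nu\qquad\text{for all }x\in K^\circ.\tag{1.1}$$
The functional $F$ is *self-scaled* if (1.1) holds for every $w\in K^\circ$.

Self-scaled barriers are completely understood. They exist exactly on symmetric cones [7, 19]. Hauser [8] decomposed them along the irreducible parts of the cone and classified the isotropic ones. His conjecture on the general case was proved by Hauser and Güler [9], Hauser and Lim [10] and Schmieta [21]: up to a constant, every self-scaled barrier is a weighted sum of the standard barriers of the irreducible parts. Hildebrand [14] characterized the same functionals locally by a differential equation. In all of this work the hypothesis is imposed on an open set of points.

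Condition (1.1) makes sense for a single $w$, however, and for any barrier on any cone. We call $w$ a *self-scaling point* of $F$ if it satisfies (1.1), and we write $\Sigma(F)$ for the set of these points. What can $\Sigma(F)$ look like, and how large must it be before $F$ has to be self-scaled? We are not aware of an earlier study of this set.

In Section 3 we show that $\Sigma(F)$ is a locally finite union of symmetric spaces of equal dimension, each totally geodesic for the metric $F''$. Each has the form $\mathbb R^d\times Z$, where $d\ge1$ and $Z$ is a point or of non-compact type. Conversely, every such space occurs, up to rescaling of its irreducible factors.

Section 4 contains our two main results. The first, Theorem 4.5, recovers the classification from finitely many scaling points. Suppose that (1.1) holds at $e$ and at the points $e+\rho h_i$. Here $h_1,\dots,h_{n-1}$ is an $F''(e)$-orthonormal basis of $e^\perp$ and $0<\rho\le\min\{1/8,n^{-1/2}\}$. Then $K$ is symmetric, and $F$ is a self-scaled barrier plus a periodic function of the log-determinants of the irreducible parts. If $K$ is irreducible, $F$ is self-scaled. The same holds if $\Sigma(F)$ meets every Dikin ellipsoid of radius $1/20$.

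The second, Theorem 4.7, identifies the cones that come next after the symmetric ones. A cone carries a barrier with $\dim\Sigma(F)\ge n-1$ if and only if it is symmetric or isomorphic to
$$\big\{(x,\tau)\in\Omega\times\mathbb R:\ -\beta_-\,p(x)\le\tau\le\beta_+\,p(x)\big\}.\tag{1.2}$$
Here $\Omega$ is a symmetric cone, $\beta_\pm>0$, and $p$ is a product of non-negative powers of the determinants of the irreducible parts of $\Omega$, of total degree one. This family contains the power cones used in conic modelling [1]. We close with examples showing that $n-1$ points do not suffice in Theorem 4.5, that the periodic term occurs, and that $1/20$ cannot be replaced by an arbitrary distance.

Several of our tools are borrowed. The idea of producing symmetries of $F$ from products of Hessians comes from [8, Lemma 4.19], and for the characteristic function it goes back to Rothaus [20]. Lemma 4.1 combines the commutator iteration of Zassenhaus [23] with an argument of Frobenius [6]. Related Margulis lemmas for convex cones, with constants that depend on the dimension, are in [2, 3]. Lemma 4.2 uses Gelfand's commutativity argument and the Koecher–Vinberg construction [4, Chapter III]. Cones with an automorphism group of cohomogeneity one have been classified in dimensions three [13] and four [22]. Theorem 4.7 holds in every dimension, under a hypothesis that includes self-duality.

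As in [8], the symbol $\sharp$ marks duals and $*$ marks adjoints, and $\imath$ is the identity map. We call a cone *self-dual* if it equals its dual under some positive definite inner product. The cone of positive semidefinite matrices in the space $\mathrm S^r$ of real symmetric $r\times r$ matrices is $\mathrm S^r_+$.

## 2 Prerequisite results and notation

### 2.1 Barrier functionals

**Definition 2.1.** A *barrier* for $K$ is a function $F\in\mathcal C^3(K^\circ,\mathbb R)$ with positive definite Hessian that tends to $+\infty$ at $\partial K$ and satisfies
$$|F'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad F(\tau x)=F(x)-\nu\ln\tau\quad(\tau>0).$$
Here $\|\cdot\|_x$ is the norm of the inner product $(h;k)_x=\langle h;F''(x)k\rangle$. The *Dikin ellipsoid* of radius $\rho$ at $x$ is $\{y:\|y-x\|_x\le\rho\}$.

**Proposition 2.2 (Nesterov–Nemirovskii [18]).** *Let $F$ be a barrier for $K$ and $x\in K^\circ$. Then $F_\sharp$ is a barrier for $K^\sharp$, and*

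*i) $-F':K^\circ\to K^{\sharp\circ}$ is a bijection with inverse $-F_\sharp'$, and $-F'(x)=F''(x)x$;*

*ii) $F_\sharp(-F'(x))=-\nu-F(x)$ and $F_\sharp''(-F'(x))=F''(x)^{-1}$;*

*iii) if $\rho=\|h\|_x<1$, then $x+h\in K^\circ$ and*
$$(1-\rho)^2F''(x)\preceq F''(x+h)\preceq(1-\rho)^{-2}F''(x).$$

**Theorem 2.3 (Hildebrand [12], Fox [5]).** *Every regular cone $K$ has a* canonical barrier *$F_K$, the convex solution of $\ln\det F''=2F$ that is infinite on $\partial K$. Up to additive constants, $(F_K)_\sharp=F_{K^\sharp}$, and $F_{AK}\circ A=F_K$ for every linear isomorphism $A$.* □

### 2.2 Symmetric cones and power cones

We use the following facts from [4]. Let $V$ be a Euclidean Jordan algebra with an associative inner product, unit $u$ and multiplication operators $L(x)$. Its cone of squares $\Omega$ is self-dual and is generated by the primitive idempotents. The cones obtained in this way are the symmetric cones.

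The algebra is an orthogonal sum of simple ideals $V_j$, with units $u_j$, ranks $r_j$ and irreducible cones $\Omega_j$. The trace on $V_j$ is a multiple of $(u_j;\cdot)$, and
$$\delta_j(x)=\det(x_j)^{1/r_j}$$
is concave on $\Omega$. The map $\exp:V\to\Omega^\circ$ is bijective. The operator $\exp L(x)$ is a self-adjoint automorphism of $\Omega$ that sends $u$ to $\exp x$ and multiplies $\delta_j$ by $\exp(\operatorname{tr}x_j/r_j)$.

**Definition 2.4.** A *power cone* is a cone linearly isomorphic to (1.2), where $p=\prod_j\delta_j^{\alpha_j}$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$.

Power cones belong to a larger family of self-dual cones. Let $a:\Omega\to\mathbb R_+$ be continuous, concave, homogeneous of degree one and positive on $\Omega^\circ$. Put
$$\hat a(s)=\inf_{x\in\Omega^\circ}\frac{(x;s)}{a(x)},\qquad K(a)=\{(x,\tau)\in\Omega\times\mathbb R:-\hat a(x)\le\tau\le a(x)\}.$$

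**Lemma 2.5.** *The cone $K(a)$ is regular and self-dual for the inner product $(x;s)+\tau\sigma$. If $\theta$ is a self-adjoint automorphism of $\Omega$ with $a\circ\theta=\lambda a$, then $\hat a\circ\theta=\lambda\hat a$, and hence $\theta\oplus\lambda\in\operatorname{Aut}(K(a))$.*

*Proof.* The function $\hat a$ is finite, non-negative, concave and upper semicontinuous on $\Omega$, so $K(a)$ is regular. A point $(s,\sigma)$ of the dual cone has $s\in\Omega$.

If $\sigma\le0$, the remaining condition is $(x;s)+\sigma a(x)\ge0$ for all $x\in\Omega$, that is, $\sigma\ge-\hat a(s)$. If $\sigma>0$, the condition is $(x;s)\ge\sigma\hat a(x)$ for all $x\in\Omega$. This is equivalent to $\sigma\le a(s)$, because $a$ is the infimum of its linear majorants, and these are the functions $(x;\cdot)$ with $x\in\Omega$ and $\hat a(x)\ge1$.

The second claim follows by substituting $\theta^{-1}x$ for $x$ in the definition of $\hat a(\theta s)$. □

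### 2.3 Self-adjoint groups

Let $\mathcal G$ be a closed group of linear maps of a Euclidean space, stable under adjoints, with identity component $\mathcal G^0$. Its Lie algebra splits into skew-symmetric and symmetric parts, $\mathfrak h=\mathfrak k\oplus\mathfrak p$. The group $\mathcal K$ of orthogonal elements of $\mathcal G^0$ is compact and connected, and $\mathcal G^0=\exp(\mathfrak p)\mathcal K$. Moreover, $\mathfrak h$ is the direct sum of $[\mathfrak h,\mathfrak h]$ and its centre [15, Propositions 1.1 and 1.2]. Taking symmetric parts gives
$$\mathfrak p=\mathfrak p'\oplus\mathfrak z,\qquad\mathfrak p'=[\mathfrak k,\mathfrak p],\tag{2.1}$$
where $\mathfrak z$ consists of the symmetric central elements. With any invariant Riemannian metric, $\mathcal G^0/\mathcal K$ is the product of a Euclidean space of dimension $\dim\mathfrak z$ and a symmetric space of non-compact type, possibly a point [11].

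## 3 Decomposition of the set of self-scaling points

In this section we describe $\Sigma(F)$ in terms of the closed linear group
$$\mathcal G=\{\theta\in\operatorname{Aut}(K):F\circ\theta-F\text{ is constant}\},$$
which contains the positive scalars. The main result is Theorem 3.4.

A *duality* of $F$ is a symmetric positive definite map $B:E\to E^\sharp$ such that $BK=K^\sharp$ and $F_\sharp\circ B-F$ is constant.

**Lemma 3.1.** *The map $w\mapsto F''(w)$ is a bijection from $\Sigma(F)$ onto the set of dualities of $F$. A point $w\in K^\circ$ belongs to $\Sigma(F)$ as soon as $F''(w)$ is a duality.*

*Proof.* For positive definite $B$, the strictly convex function $F(x)+\frac12\langle x;Bx\rangle$ tends to $+\infty$ at $\partial K$ and at infinity. It therefore has a unique minimizer $w(B)$, characterized by $Bw=-F'(w)$. By Proposition 2.2 i), we have $w(F''(x))=x$ for every $x\in K^\circ$.

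Let $w\in\Sigma(F)$ and $B=F''(w)$. If $BK^\circ$ were a proper subset of $K^{\sharp\circ}$, some point of $\partial K$ would be mapped into $K^{\sharp\circ}$. By (1.1), $F$ would stay bounded near that point, which is impossible. So $B$ is a duality.

Conversely, let $B$ be a duality, say $F_\sharp\circ B=F+c$, and let $w=w(B)$. Differentiating twice at $w$ gives $BF''(w)^{-1}B=F''(w)$. Thus $B^{-1}F''(w)$ is an involution with positive eigenvalues, so $B=F''(w)$. Evaluating at $w$ gives $c=-\nu-2F(w)$, which is (1.1). □

**Corollary 3.2.** *A regular cone carries a barrier with a self-scaling point if and only if it is self-dual. The self-scaling points of $F_K$ correspond bijectively to the inner products that make $K$ self-dual.*

*Proof.* Combine Lemma 3.1 and Theorem 2.3. □

From now on, whenever a point $e\in\Sigma(F)$ is fixed, we identify $E^\sharp$ with $E$ by means of $F''(e)$. Then $K^\sharp=K$, the difference $F_\sharp-F$ is constant, and $F''(w)$ becomes the positive definite operator
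$$P_w=F''(e)^{-1}F''(w).$$

**Lemma 3.3.** *Let $e\in\Sigma(F)$.*

*i) The group $\mathcal G$ is stable under adjoints.*

*ii) The map $w\mapsto P_w$ is a bijection from $\Sigma(F)$ onto the set of positive definite elements of $\mathcal G$.*

*iii) The group $\mathcal G$ preserves $\Sigma(F)$, and $P_{\theta w}=\theta^{-*}P_w\theta^{-1}$.*

*iv) An element of $\mathcal G$ fixes $e$ if and only if it is orthogonal.*

*Proof.* If $F\circ\theta=F+c$, the definition of $F_\sharp$ gives $F_\sharp\circ\theta^*=F_\sharp+c$. This proves i). Under our identification the dualities are exactly the positive definite elements of $\mathcal G$, so ii) is Lemma 3.1. The formula in iii) follows by differentiating $F\circ\theta=F+c$ twice, and it shows that $P_{\theta w}$ is a duality whenever $P_w$ is. Finally, by ii) and iii), $\theta e=e$ is equivalent to $\theta^{-*}\theta^{-1}=\imath$. □

The notation of Section 2.3 now applies to $\mathcal G$. Part iv) shows that
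$$\mathfrak ke=0,\qquad X\mapsto Xe\ \text{ is injective on }\mathfrak p.\tag{3.1}$$

**Theorem 3.4 (Decomposition of $\Sigma(F)$).** *Let $F$ be a barrier with $\Sigma(F)\ne\emptyset$. The connected components of $\Sigma(F)$ form a locally finite family of closed, totally geodesic submanifolds of $(K^\circ,F'')$, all of the same dimension. The component through $e$ is $\exp(\mathfrak p)e$. It is a Riemannian symmetric space $\mathbb R^d\times Z$, where $d\ge1$ and $Z$ is a point or of non-compact type.*

*Proof.* Since $\mathcal G$ is closed, Lemma 3.1 shows that $\Sigma(F)$ is closed in $K^\circ$. It contains the orbit $\mathcal G^0e=\exp(\mathfrak p)e$. This orbit is embedded, because $X$ is recovered from $w=\exp(X)e$ as $-\frac12\ln P_w$.

If $w\in\Sigma(F)$ is sufficiently close to $e$, then $P_w$ is close to $\imath$ in the Lie group $\mathcal G$, so $\ln P_w\in\mathfrak p$. By Lemma 3.3, $w=P_w^{-1/2}e$. As $e$ was arbitrary, every $\mathcal G^0$-orbit in $\Sigma(F)$ is relatively open. Hence these orbits are the components, and they form a locally finite family of closed sets. Their dimension $\dim\mathfrak p$ is the positive index of the form $\operatorname{tr}(XY)$ on $\mathfrak h$, which does not depend on $e$.

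The orbit is $\mathcal G^0/\mathcal K$ with an invariant metric, and $\imath\in\mathfrak z$, so it has the stated form. By Proposition 2.2 ii), the map $-F'$ is an isometry of $K^\circ$. It fixes $e$ and has differential $-\imath$ there. It preserves the orbit, since $-F'(\theta e)=\theta^{-*}e$. The second fundamental form of the orbit at $e$ therefore equals its own negative, and so vanishes. □

The next result shows that there is no further restriction on the type of a component.

**Theorem 3.5.** *Let $d\ge1$, and let $Z$ be a point or a symmetric space of non-compact type. There is a barrier $F$ such that a component of $\Sigma(F)$ is isometric to $\mathbb R^d\times Z$, up to rescaling of the irreducible factors.*

*Proof.* Using the adjoint representation and additional diagonal blocks, realize the Lie triple system of $\mathbb R^d\times Z$ as a subspace $\mathfrak m\subset\mathrm S^r$ that contains the unit matrix, with $r\ge3$. Put $\Omega=\mathrm S^r_+$. Then $Y=\exp\mathfrak m$ is a complete totally geodesic submanifold of $\Omega^\circ$ with its standard metric. The maps
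$$\theta_z:x\mapsto\exp(z)\,x\exp(z),\qquad z\in\mathfrak m,$$
generate a group $H$ of isometries that acts transitively on $Y$ [11].

Choose a smooth, compactly supported function $\psi$ with $\psi(t)<\psi(0)$ for $t>0$, and let
$$a(x)=\det(x)^{1/r}\exp\big(\varepsilon\,\psi(\operatorname{dist}(x,Y)^2)\big),$$
extended by zero to $\partial\Omega$. This function is smooth on $\Omega^\circ$ and homogeneous of degree one, and each element of $H$ multiplies it by a constant. The Hessian of $\det^{1/r}$ is negative definite transversally to the rays, and $H$ acts cocompactly on every closed tube around $Y$. So for small $\varepsilon>0$ the Hessian of $a$ has the same property.

Let $F$ be the canonical barrier of $K(a)$, and let $e$ be the self-scaling point that belongs to the inner product of Lemma 2.5. Here $\mathcal G=\operatorname{Aut}(K(a))$. By Lemma 2.5, $\mathfrak p$ contains the operators
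$$(x,\tau)\mapsto\Big(zx+xz,\ \tfrac2r(\operatorname{tr}z)\,\tau\Big),\qquad z\in\mathfrak m.\tag{3.2}$$
It remains to show that it contains no others.

For $s\in\Omega^\circ$, the minimum of $\operatorname{tr}(xs)$ over $\{a\ge1\}$ is attained at a single point, so $\hat a$ is differentiable at $s$. Both $a$ and $\hat a$ vanish on $\partial\Omega$. Thus every boundary point of $K(a)$ with more than one supporting hyperplane lies in $\{\tau=0\}$. Since $r\ge3$, every point $(x,0)$ with $x\in\Omega$ of rank one is of this kind. It follows that all automorphisms of $K(a)$ preserve the hyperplane $\{\tau=0\}$.

An element $X\in\mathfrak p$ therefore preserves this hyperplane and its normal line. On the hyperplane it generates automorphisms of $\Omega$, so there $\exp X=\theta_z$ for some $z\in\mathrm S^r$. This map multiplies $a$ by a constant. Hence it changes the bounded function $\psi(\operatorname{dist}(\cdot,Y)^2)$ by a constant, which must be zero. So $\theta_zY=Y$, whence $\exp(2z)\in Y$ and $z\in\mathfrak m$. Thus $X$ has the form (3.2). □

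## 4 Classification of barriers and cones with many self-scaling points

Theorem 3.4 says nothing about how the components of $\Sigma(F)$ are placed relative to each other, so it draws no conclusion from a finite set of points. The following lemma supplies this information, with an absolute constant.

Fix $e\in\Sigma(F)$. Let $\mathcal P$ be the set of positive definite elements of $\mathcal G$ with condition number less than $\sqrt3$. Let $\mathcal C$ be the algebra of operators that commute with $\mathfrak h$, and put
$$\mathfrak t=\operatorname{span}\{\ln P:P\in\mathcal P\cap\mathcal C\},\qquad\mathfrak g=\mathfrak h+\mathfrak t.$$
Note that $\mathfrak z\subset\mathfrak t$.

**Lemma 4.1.** *The elements of $\mathfrak t$ commute with each other, so $\mathfrak g$ is a Lie algebra with $[\mathfrak g,\mathfrak g]\subset\mathfrak h$. Moreover, $\ln P\in\mathfrak g$ for every $P\in\mathcal P$.*

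*Proof.* Let $P,Q\in\mathcal P\cap\mathcal C$, and let $\kappa<\sqrt3$ bound both condition numbers. After multiplying $Q$ by a scalar, we have in operator norm
$$\|Q-\imath\|\le\epsilon:=\frac{\kappa-1}{\kappa+1}.$$
The operator $A\mapsto[\ln P,A]$ has norm at most $\ln\kappa$. Exponentiating gives $\|PAP^{-1}-A\|\le(\kappa-1)\|A\|$ for all $A$.

Define $Q_0=Q$ and $Q_{i+1}=PQ_iP^{-1}Q_i^{-1}\in\mathcal G$. Then
$$Q_{i+1}-\imath=\big(P(Q_i-\imath)P^{-1}-(Q_i-\imath)\big)Q_i^{-1},$$
and by induction $\|Q_i-\imath\|\le\epsilon$ and
$$\|Q_{i+1}-\imath\|\le\frac{\kappa-1}{1-\epsilon}\,\|Q_i-\imath\|=\frac{\kappa^2-1}{2}\,\|Q_i-\imath\|.$$
Hence $Q_i\to\imath$. For large $i$ we get $Q_i\in\exp\mathfrak h$, so $Q_i$ commutes with $P$.

Suppose that $Q_{i+1}$ commutes with $P$. Then so does $Q_iPQ_i^{-1}=Q_{i+1}^{-1}P$. For each eigenspace $U$ of $P$, the space $Q_iU$ is therefore spanned by eigenvectors of $P$. But $(Q_iv;v)_e>0$ for $v\ne0$, so no non-zero vector of $Q_iU$ is orthogonal to $U$. Hence $Q_iU=U$, and $Q_i$ commutes with $P$. By descending induction $Q$ commutes with $P$. This proves the first claim.

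Now let $P\in\mathcal P$ and $X=\ln P$. Give $\operatorname{End}(E)$ the trace inner product. Conjugation by $P$ is a positive definite operator that preserves $\mathfrak h$, so its logarithm $[X,\cdot]$ also preserves $\mathfrak h$. Let $N$ be the component of $X$ orthogonal to $\mathfrak h$. Since $\mathfrak h$ is stable under adjoints,
$$[\mathfrak h,N]\subset\mathfrak h\cap\mathfrak h^\perp=0.$$
Thus $X\in\mathfrak h+\mathcal C=[\mathfrak h,\mathfrak h]\oplus\mathcal C$. The last two summands are orthogonal and stable under adjoints, so $X=X'+X''$ with $X'\in\mathfrak p'$ and $X''\in\mathcal C$ symmetric. In particular, $\exp X''=\exp(-X')P\in\mathcal G$.

If $\Pi$ is the spectral projection of $X''$ for an eigenvalue $\lambda$, then $\Pi\in\mathcal C$, so $\lambda\operatorname{tr}\Pi=\operatorname{tr}(X\Pi)$. Hence $\lambda$ lies between the extreme eigenvalues of $X$. It follows that $\exp X''\in\mathcal P\cap\mathcal C$, and so $X\in\mathfrak g$. □

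Next we construct a Jordan algebra. Write $E=E_1\oplus\dots\oplus E_k$ as an orthogonal sum of irreducible $\mathfrak g$-modules, with projections $\pi_j$, and put
$$\mathfrak d=\operatorname{span}\{\pi_1,\dots,\pi_k\}\cong\mathbb R^k.$$
The elements of $\mathfrak t$ are symmetric and central in $\mathfrak g$, so they act by scalars on each $E_j$. Thus $\mathfrak z\subset\mathfrak t\subset\mathfrak d$, and each $E_j$ is irreducible under $\mathfrak h$. Let $E^{\mathfrak k}$ denote the subspace annihilated by $\mathfrak k$.

**Lemma 4.2.** *Suppose that $E=\mathfrak p'e+E^{\mathfrak k}$. Then this sum is orthogonal, $\dim E^{\mathfrak k}=k$, and the following hold.*

*i) The space $E$ is a Euclidean Jordan algebra with simple ideals $E_j$ and $L(E)=\mathfrak p'\oplus\mathfrak d$. The space $\mathfrak p'$ consists of the $L(x)$ with $\operatorname{tr}x_j=0$ for all $j$. The unit $u_j$ of $E_j$ is $\pi_je$ unless $\pi_je=0$. In that case $E_j$ is a line, and $u_j$ may be any non-zero vector in it.*

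*ii) The cone of squares $\Omega_j$ of $E_j$ is contained in $K$ if $\dim E_j>1$. The same is true, for a suitable choice of $u_j$, if $E_j$ is a line and $\pi_j$ is a limit of elements of $\mathcal G$.*

*Proof.* For $D\in\mathfrak k$ and $X\in\mathfrak p$, the vector $[D,X]e=DXe$ is orthogonal to $E^{\mathfrak k}$. By (2.1), the sum is orthogonal.

Let $\Pi$ be the average of the elements of $\mathcal K$, which is the orthogonal projection onto $E^{\mathfrak k}$. Since $\mathcal G^0=\exp(\mathfrak p)\mathcal K$, the operators $\Pi\theta\Pi$ with $\theta\in\mathcal G^0$ are symmetric. A product of two of them is an average of such operators, hence symmetric, so they commute. If $E_j\cap E^{\mathfrak k}$ had dimension at least two, it would contain orthogonal common eigenvectors $v$ and $v'$. Then $(\theta v;v')_e=0$ for all $\theta\in\mathcal G^0$, contrary to irreducibility.

On the other hand, projecting the hypothesis gives
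$$E_j=\mathfrak p'\pi_je+(E_j\cap E^{\mathfrak k}),\qquad\pi_je\in E_j\cap E^{\mathfrak k}.$$
So $E_j\cap E^{\mathfrak k}$ is a line, and it is all of $E_j$ if $\pi_je=0$. Choose $u_j$ as in i) and put $u=\sum_ju_j$.

Commutators act trivially on lines, so $Xu=Xe$ for $X\in\mathfrak p'$. By (3.1), the map $X\mapsto Xu$ is a bijection from $\mathfrak q=\mathfrak p'\oplus\mathfrak d$ onto $E$. Let $L$ be its inverse and define $xy=L(x)y$. This product has unit $u$. It is commutative because $[\mathfrak q,\mathfrak q]\subset\mathfrak k$ annihilates $u$. The inner product is associative because each $L(x)$ is symmetric.

For $D\in\mathfrak k$, the operator $[D,L(x)]$ lies in $\mathfrak q$ and sends $u$ to $Dx$. So $D$ is a skew-symmetric derivation, and consequently $(Dx;x^2)_e=0$. Taking $D=[L(y),L(z)]$ gives
$$\big([L(x),L(x^2)]y;z\big)_e=\big([L(y),L(z)]x;x^2\big)_e=0,$$
which is the Jordan identity.

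The $E_j$ are ideals. Central idempotents are annihilated by derivations, so they lie in $E^{\mathfrak k}$, and hence each $E_j$ is simple. Since $\mathfrak p'u$ is the orthogonal complement of the $u_j$, part i) follows.

If $\dim E_j>1$, then $r_j\ge2$. For a primitive idempotent $c\in E_j$, put $X=L(c-u_j/r_j)\in\mathfrak p'$. The rays through the points $\exp(tX)e\in K$ converge to the ray through $c$ as $t\to\infty$. Thus $\Omega_j\subset K$.

If $E_j$ is a line and $\pi_j$ is a limit of elements of $\mathcal G$, then $\pi_jK\subset K$. As $K$ is regular, $\pi_jK$ is a half-line. It contains $\pi_je$, so we may take $u_j$ in it. □

**Theorem 4.3.** *Let $F$ be a barrier for a regular cone $K$, and let $e\in\Sigma(F)$. Let $W\subset\Sigma(F)$ be a set of points $w$ for which $P_w$ has condition number less than $\sqrt3$. Suppose that the Lie algebra $\mathfrak l$ generated by $\imath$ and the operators $\ln P_w$, $w\in W$, satisfies $\mathfrak le=E$. Then $K$ is symmetric. If $\Omega_1,\dots,\Omega_k$ are its irreducible parts, then*
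$$F(x)=-\sum_{j=1}^kc_j\ln\det x_j+\phi\big(\ln\delta_1(x),\dots,\ln\delta_k(x)\big),\tag{4.1}$$
*where $c_j\ge1$, and $\phi$ is invariant under a lattice of full rank in $\mathbb R^k$ and under the translations along $(1,\dots,1)$. In particular, $F$ is self-scaled if $K$ is irreducible.*

*Proof.* Lemma 4.1 gives $\mathfrak l\subset\mathfrak g$, so $E=\mathfrak ge=\mathfrak p'e+\mathfrak te$. Since $\mathfrak te\subset E^{\mathfrak k}$, Lemma 4.2 applies and shows that $\mathfrak te=E^{\mathfrak k}$. Therefore $\mathfrak t=\mathfrak d$.

By its definition, $\mathfrak t$ contains a lattice $\Lambda$ of full rank with $\exp\Lambda\subset\mathcal G$. Choose lattice points at bounded distance from $t\pi_j$ and let $t\to\infty$. Suitable scalar multiples of their exponentials converge to $\pi_j$. By Lemma 4.2 ii), $K$ contains $\Omega_1\oplus\dots\oplus\Omega_k$. Both cones are self-dual for the same inner product, so they are equal.

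The constants $F\circ\theta-F$ define a continuous homomorphism $\mathcal G\to\mathbb R$. It vanishes on $\exp\mathfrak p'$, because $\mathfrak p'\subset[\mathfrak h,\mathfrak h]$. By Lemma 4.2 i), it follows that
$$F(x)=f(\ln\delta_1(x),\dots,\ln\delta_k(x)),\qquad f(t)=F\Big(\sum_j\exp(t_j)u_j\Big).$$
For $\lambda\in\Lambda$, the difference $f(t+\lambda)-f(t)$ is independent of $t$ and additive in $\lambda$. So $f$ is the sum of a linear function and a $\Lambda$-periodic function $\phi$, which gives (4.1). By logarithmic homogeneity, $\phi$ is affine along each line parallel to $(1,\dots,1)$. Being bounded, it is constant on each such line.

Finally, let $c\in E_j$ be a primitive idempotent and $x(t)=u-(1-t)c$ for $0<t\le1$. Since $x(0)\in\partial K$, Proposition 2.2 iii) gives $\|c\|_{x(t)}\ge1/t$. Hence $F(x(t))+\ln t$ is convex on $(0,1]$, and so bounded below. It equals $(1-c_j)\ln t+O(1)$, so $c_j\ge1$. □

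Self-concordance lets us check the hypothesis of Theorem 4.3 from the positions of the points alone.

**Lemma 4.4.** *Let $h=w-e$ and $\rho=\|h\|_e\le1/8$. Then $P_w$ has condition number less than $\sqrt3$, and*
$$\big\|h+\tfrac12(\ln P_w)e\big\|_e\le\tfrac34\rho^2.$$

*Proof.* Write $P=P_w$ and $\bar P=\int_0^1P_{e+th}\,dt$. By Proposition 2.2 iii), the spectrum of $P$ lies in $[(1-\rho)^2,(1-\rho)^{-2}]$, and $\|\bar P-\imath\|\le\rho/(1-\rho)$. The first claim follows from $(8/7)^4<\sqrt3$.

We have $Pw=-F'(w)=e-\bar Ph$, so $(P-\imath)e=-(P+\bar P)h$. With $g(\lambda)=\ln\lambda/(\lambda-1)$ and $g(1)=1$, this yields
$$(\ln P)e+2h=-\big(g(P)(P+\imath)-2\imath\big)h-g(P)(\bar P-\imath)h.$$
Now $0<g(\lambda)\le\lambda^{-1/2}$. Also, for $y=\ln\lambda$,
$$2\le(\lambda+1)g(\lambda)=y\coth(y/2)\le2+y^2/6.$$
On the spectrum of $P$ we have $|y|\le2\rho/(1-\rho)$. Therefore
$$\|(\ln P)e+2h\|_e\le\frac{1+2\rho/3}{(1-\rho)^2}\,\rho^2\le\tfrac32\rho^2.\qquad\square$$

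We can now prove our first main result.

**Theorem 4.5 (Classification from Finitely Many Scaling Points).** *Let $F$ be a barrier for a regular cone $K$ of dimension $n$. Assume one of the following.*

*i) The set $\Sigma(F)$ contains points $e,\,e+\rho h_1,\dots,e+\rho h_{n-1}$, where $h_1,\dots,h_{n-1}$ is an orthonormal basis of $e^\perp$ for $(\cdot;\cdot)_e$ and $0<\rho\le\min\{1/8,n^{-1/2}\}$.*

*ii) The set $\Sigma(F)$ meets every Dikin ellipsoid of radius $1/20$.*

*Then $K$ is symmetric and $F$ has the form (4.1). If $K$ is irreducible, then $F$ is self-scaled.*

*Proof.* In case ii), pick any $e\in\Sigma(F)$. In both cases let $W=\{w\in\Sigma(F):\|w-e\|_e\le1/8\}$, and let $\mathfrak l$ be as in Theorem 4.3. By Lemma 4.4, it suffices to show that $\mathfrak le=E$.

Otherwise there is a unit vector $\xi$ orthogonal to $\mathfrak le$. In particular $\xi\perp e$, and Lemma 4.4 gives
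$$|(\xi;w-e)_e|\le\tfrac34\|w-e\|_e^2\qquad\text{for all }w\in W.\tag{4.2}$$

In case i), some $h_i$ satisfies $|(\xi;h_i)_e|\ge n^{-1/2}\ge\rho$. The point $w=e+\rho h_i$ then violates (4.2).

In case ii), put $y=e+\xi/15$ and choose $w\in\Sigma(F)$ with $\|w-y\|_y\le1/20$. Proposition 2.2 iii) gives $\|w-y\|_e\le3/56$, so $\|w-e\|_e<1/8$. But
$$(\xi;w-e)_e\ge\frac1{15}-\frac3{56}=\frac{11}{840}>\frac34\cdot\frac1{64},$$
which again violates (4.2). □

If the Hessians at the self-scaling points are also known, far fewer points may be enough. For semidefinite programming three suffice, whatever the size of the matrices.

**Corollary 4.6.** *Let $A,B\in\mathrm S^r$ be positive definite with condition numbers less than $3^{1/4}$. Suppose that $\ln A$ is diagonal, that the differences of its diagonal entries with distinct indices are pairwise distinct, and that $\ln B$ has no zero entry off the diagonal. Let $F$ be a barrier for a regular cone $K\subset\mathrm S^r$. Assume that $I,A,B\in\Sigma(F)$ and that $F$ has the same Hessians as $-\ln\det$ at these three points. Then $K=\mathrm S^r_+$ and $F=-\ln\det+\mathrm{const}$.*

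*Proof.* Take $e=I$, and let $z\in\mathfrak{gl}_r$ act on $\mathrm S^r$ by $x\mapsto zx+xz^T$. Then $P_A,P_B\in\mathcal P$, and their logarithms are the actions of $-\ln A$ and $-\ln B$. The off-diagonal matrix units are eigenvectors of $[\ln A,\cdot]$ with distinct non-zero eigenvalues, and each of them occurs in $\ln B$. So the Lie algebra generated by $\ln A$ and $\ln B$ contains $\mathfrak{sl}_r$.

By Lemma 4.1, $\mathfrak{sl}_r\subset[\mathfrak g,\mathfrak g]\subset\mathfrak h$. Thus $K$ and $F$ are invariant under congruences of determinant one. It follows that $K\supset\mathrm S^r_+$, with equality by self-duality. Logarithmic homogeneity gives $F=-c\ln\det+\mathrm{const}$, and the Hessian at $I$ gives $c=1$. □

On a non-symmetric cone, $\Sigma(F)$ has dimension at most $n-1$, since otherwise it would be open and closed in $K^\circ$. Our second main result determines when this bound is attained.

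**Theorem 4.7 (Classification in Codimension One).** *A regular cone $K$ of dimension $n$ carries a barrier $F$ with $\dim\Sigma(F)\ge n-1$ if and only if $K$ is symmetric or a power cone.*

*Proof.* We begin with the "if" part. Symmetric cones carry self-scaled barriers, so consider (1.2). By Lemma 2.5, $\hat p$ and $p$ transform in the same way under the operators $\exp L(x)$, so $\hat p=\gamma p$ for some $\gamma>0$. The cone $K(\lambda p)$ is therefore given by
$$-(\gamma/\lambda)\,p\le\tau\le\lambda p.$$
For suitable $\lambda>0$ it becomes (1.2) after a rescaling of $\tau$. Its canonical barrier has a self-scaling point by Corollary 3.2. By Lemma 2.5, every $L(x)$ extends to an element of $\mathfrak p$, so $\dim\Sigma(F)\ge n-1$ by Theorem 3.4.

For the converse we may assume that $K$ is not symmetric, so that $\dim\mathfrak p=n-1$. The hyperplane $\mathfrak pe$ is $\mathfrak k$-invariant, so its normal line lies in $E^{\mathfrak k}$. Also $\mathfrak ze\subset E^{\mathfrak k}$. Hence Lemma 4.2 applies, and $n=\dim\mathfrak p'+k$. Therefore $\mathfrak z$ is a hyperplane of $\mathfrak d$ containing $\imath$:
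$$\mathfrak z=\Big\{\sum_jt_j\pi_j:\sum_j\alpha_jt_j=0\Big\},\qquad\alpha\ne0,\quad\sum_j\alpha_j=0.$$

Suppose that, for a given $j$, the numbers $\alpha_i$ with $i\ne j$ take both signs. Then $\mathfrak z$ contains an element $X$ with $t_j=0$ and $t_i<0$ for all $i\ne j$. Thus $\exp(\lambda X)\to\pi_j$ as $\lambda\to\infty$, and $\Omega_j\subset K$ by Lemma 4.2 ii).

If this applied to every one-dimensional $E_j$, self-duality would give $K=\bigoplus_j\Omega_j$. So it fails for some line, say $E_k$. After rescaling $\alpha$ we have
$$\alpha_k=-1,\qquad\alpha_j\ge0\ \ (j<k),\qquad\sum_{j<k}\alpha_j=1.$$

Suppose next that $\alpha_j=1$ for a line $E_j$. Then $\mathfrak z=\{t_j=t_k\}$, so $\pi_j+\pi_k$ and all the remaining $\pi_i$ are limits of elements of $\mathcal G$. Hence $K$ is the orthogonal sum of a planar cone and the self-dual cones $\pi_iK$. The latter contain the $\Omega_i$ and so equal them. A regular planar cone is isomorphic to $\mathbb R^2_+$, so $K$ would be symmetric.

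Consequently $\alpha_j<1$ for every line $E_j$ with $j<k$, and the sign condition holds for all these lines. Putting $\Omega=\bigoplus_{j<k}\Omega_j$ and using self-duality, we obtain
$$\Omega\subset K\subset\Omega\oplus E_k.$$

Let $u'=\sum_{j<k}u_j$ and $p=\prod_{j<k}\delta_j^{\alpha_j}$. For each $x$ in the interior of $\Omega$, some element of $\exp\mathfrak p$ sends $u'$ to $x$ and $u_k$ to $p(x)u_k$. The fibre of $K$ over $x$ is thus $p(x)Ju_k$, where
$$J=\{\tau:u'+\tau u_k\in K\}$$
is a closed interval containing $0$.

If $J$ is unbounded, then $K$ contains $u_k$ or $-u_k$. If $0$ is an endpoint of $J$, then one of these vectors lies in $K^\sharp=K$. In either case self-duality makes $K$ the sum of $\Omega$ and a half-line, which is symmetric. Hence $J=[-\beta_-,\beta_+]$ with $0<\beta_\pm<\infty$. Since $K$ is the closure of its interior, it is the cone (1.2). □

We end with three examples that mark the limits of Theorem 4.5.

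**Example 4.8 ($n-1$ points do not suffice).** For $n\ge3$, the power cone
$$\{(x,\tau)\in\mathbb R^{n-1}_+\times\mathbb R:|\tau|\le x_1^{1/3}x_2^{2/3}\}$$
is not symmetric, because its three-dimensional summand is neither simplicial nor quadratic. Let $F$ be its canonical barrier, and let $e$ be the self-scaling point found in the proof of Theorem 4.7. The reflection $\tau\mapsto-\tau$ is an orthogonal element of $\mathcal G$, so it fixes $e$ by Lemma 3.3 iv). Therefore $\Sigma(F)$ contains the whole hyperplane section $K^\circ\cap\{\tau=0\}$.

**Example 4.9 (The periodic term occurs).** Let $\psi(v)=\varepsilon^3\cos(v/\varepsilon)$ with $\varepsilon>0$ small. On the open quadrant put $t=\frac12\ln(x_1/x_2)$, define $v=v(t)$ by $t=v+\psi(v)$, and let
$$F(x)=-2\ln(x_1x_2)-4\int_0^t\tanh\big(2\psi(v(t'))\big)\,dt'.$$
The first term satisfies the self-concordance inequality with constant $\sqrt2$ in place of $2$. The first three $t$-derivatives of the second term are uniformly $O(\varepsilon)$. So $F$ is a barrier for $\mathbb R^2_+$.

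For $s=-F'(x)$ we find
$$x_1s_1=2+2\tanh2\psi(v),\qquad x_2s_2=2-2\tanh2\psi(v).$$
Hence $t(s)=-v+\psi(v)$. Since $\psi$ is even, $s$ has parameter $-v$, and so $-F'(s)=x$. Thus $F_\sharp'=F'$, the identity matrix is a duality, and $\Sigma(F)\ne\emptyset$.

The diagonal map that shifts $t$ by $2\pi\varepsilon$ belongs to $\mathcal G$. So for small $\varepsilon$ the set $\Sigma(F)$ meets every Dikin ellipsoid of radius $1/20$. Yet $x_1s_1$ is not constant, so $F$ is not self-scaled by [8, Theorem 4.4].

**Example 4.10 (The points must be close).** We use the following results of Labourie [16] and Loftin [17]. A holomorphic cubic differential $q$ on a closed Riemann surface of genus at least two determines a regular cone $K\subset\mathbb R^3$. It also determines a conformal parametrization, by the universal cover, of a level set of $F=F_K$, with Pick differential $q$. This parametrization is unique up to linear maps, and the deck transformations act on it isometrically. Composing it with $-F'$ gives the parametrization that belongs to $-q$.

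Take the curve $y^2=z^6-1$ and $q=(dz/y)^3$. The hyperelliptic involution sends $q$ to $-q$. Let $\sigma$ be a lift of this involution that has a fixed point $w$. By uniqueness there is a linear map $B$ with $Bx=-F'(\sigma x)$ on the level set, and hence $BK=K^\sharp$. Since $\sigma$ has differential $-\imath$ at $w$, the maps $B$ and $F''(w)$ agree on $w$ and on the tangent plane at $w$. So $F''(w)=B$ is a duality, and $w\in\Sigma(F)$.

The deck group acts cocompactly on the level set. Therefore every point of $K^\circ$ lies within a fixed Riemannian distance of $\Sigma(F)$. The cone is nevertheless not symmetric. Indeed, the Pick differential vanishes identically for the Lorentz cone and nowhere for the orthant, whereas $q$ has isolated zeros.

The constants $1/8$ and $1/20$ have not been optimized. Example 4.10 shows that there is a finite threshold for the Riemannian distance within which $\Sigma(F)$ must approach every point in order to force symmetry. We do not know its value.
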